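# The Optimal Number of Passes for Training a Layer from Per-Sample Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

*Kronecker-factorized optimizers such as KFAC and AdaBK use the input feature and the output gradient of every training sample. It has been unclear how much this information can speed up training. We answer the question for a layer with $m$ outputs, arbitrary convex Lipschitz losses and a known convex feasible set. For every fixed $m\ge2$, the optimal number of passes to reach error $\varepsilon$, uniformly over the number of samples and the input dimension, is $\varepsilon^{-(1/2-1/m)}$ up to logarithmic factors. Regret bounds for preconditioned gradient methods give $\varepsilon^{-2}$ passes, and smoothing or primal-dual methods give about $\varepsilon^{-1}$. The upper bound combines a general regret bound for eliminating guesses about the losses with a convex guide function that has one small preconditioner per sample. It also gives $\mathrm{poly}(m)\,\varepsilon^{-1/2}$ passes, up to logarithms, for all $m$. The lower bound holds for all randomized optimizers. In particular, polylogarithmically many passes suffice exactly when $m\le2$.*

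## 1. Introduction

Preconditioned gradient methods adapt their steps to statistics gathered during training. AdaGrad [10] and Shampoo [13] use the gradients of the weights. KFAC [18] and the AdaBK optimizer of Yong, Sun and Zhang [25] look inside the batch. The gradient of a fully connected layer on sample $i$ is $\delta_ix_i^\top$, where $x_i$ is the input feature and $\delta_i$ is the output gradient, and these optimizers collect statistics of the two factors separately. In [25], the factors serve to bound a guide function, whose minimization over a cone of matrices defines the preconditioner.

The regret bounds behind structured preconditioning, including recent ones [16, 24], have worst-case order $\sqrt T$. For nonsmooth losses they give $\varepsilon^{-2}$ passes, which can already be achieved from batch gradients. They do not show what the per-sample factors are worth. We therefore ask how fast the best optimizer with access to these factors can be.

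To our knowledge, the best previous rate that is independent of the number of samples $n$ and the input dimension is about $\varepsilon^{-1}$. It comes from smoothing or primal-dual splitting [6, 21], and matching lower bounds are known in related models with high-dimensional components [1, 23]. Interior-point methods for low-dimensional components take about $\sqrt n$ iterations [17], and the guarantees of parallel smoothing methods [5, 9] grow with the number of weights. Scaling methods treat scalar components under constraints with bounded subdeterminants [15]. The closest work is by Dong *et al.* [8]. They use about $nm$ subgradient queries in total, but choose them one after another, which does not bound the number of passes by less than $nm$.

In this paper we determine the optimal exponent for every output dimension $m$; see Table 1. One or two outputs need polylogarithmically many passes, three need $\varepsilon^{-1/6}$, and four need $\varepsilon^{-1/4}$. As $m$ grows, the exponent approaches $1/2$. This is the exponent of accelerated methods on smooth problems, although our losses need not be smooth.

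Table 1. Passes to reach error $\varepsilon$, with logarithmic factors omitted.

| Method or bound | Passes |
|---|---|
| Preconditioned gradient descent | $\varepsilon^{-2}$ |
| Smoothing or splitting [6, 21] | $m\,\varepsilon^{-1}$ |
| Theorem 2, all $m$ | $\mathrm{poly}(m)\,\varepsilon^{-1/2}$ |
| Theorem 2, fixed $m\ge2$ | $\varepsilon^{-(1/2-1/m)}$ |
| Theorem 3, lower bound | $m^{-1}\varepsilon^{-(1/2-1/m)}$ |

**Notation system.** The norm $\|\cdot\|$ is Euclidean, $B$ is the unit ball of $\mathbb R^m$, $\Omega=2B$, and $\Xi=\{\pm e_1,\dots,\pm e_m\}$. The symbols $\mathbb E_i,\mathbb E_k,\mathbb E_t,\mathbb E_\xi$ denote uniform averages over the index, with $\xi\in\Xi$. For $y,z\in(\mathbb R^m)^n$, let $\langle y,z\rangle=\mathbb E_i\,y_i\cdot z_i$. Throughout, $0<\varepsilon\le1/2$. The letter $C$ denotes a quantity bounded by a fixed polynomial in $m$, which may change from line to line.

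## 2. Background

### 2.1. Training from Per-Sample Gradients

We consider the problem

$$\min_{W\in\mathcal K}\ F(W)=\frac1n\sum_{i=1}^nf_i(Wx_i).\tag{1}$$

The optimizer knows the inputs $x_i\in\mathbb R^d$ and the nonempty compact convex set $\mathcal K\subset\mathbb R^{m\times d}$. We normalize so that $\|Wx_i\|\le1$ on $\mathcal K$. The losses $f_i:\mathbb R^m\to\mathbb R$ are unknown, convex and $1$-Lipschitz. The case $m=1$ is contained in $m=2$, so we assume $m\ge2$.

In one **pass**, the optimizer chooses output features $u_1,\dots,u_n\in\mathbb R^m$ simultaneously. It receives $f_i(u_i)$ and a subgradient $\delta_i\in\partial f_i(u_i)$ for every $i$. This is one forward and one backward evaluation per sample. The pass is **ordinary** if $u_i=Wx_i$ for some $W\in\mathcal K$. We count passes and do not restrict the computation between them.

Let $\mathcal Z=\{(Wx_i)_{i\le n}:W\in\mathcal K\}\subset B^n$. This set is known, compact and convex. Problem (1) is the minimization of $F(z)=\mathbb E_if_i(z_i)$ over $\mathcal Z$, and we write $F^*$ for the minimum.

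### 2.2. Cutting Planes within One Sample

Projected gradient descent on $\mathcal Z$ corresponds to preconditioning $W$ by the input statistic $\mathbb E_i\,x_ix_i^\top$, and has regret $O(\sqrt T)$. Faster methods use the fact that a convex problem involving a single loss is cheap. We need the classical center-of-gravity method in the following form.

**Lemma 1** [12, 20]. *Let $U\subset\Omega$ be nonempty, compact and convex, and let $0<\zeta\le1/2$. One can choose points $u_t\in U$ sequentially, receiving after each an arbitrary vector $g_t$ with $\|g_t\|\le3$, so that after $O(m\log(1/\zeta))$ steps*

$$\min_t\ g_t\cdot(u_t-u)\le\zeta\qquad\text{for every }u\in U.$$

This method can run for all samples at once. Using it to compute proximal maps gives the $\varepsilon^{-1}$ entry of Table 1.

## 3. A General Regret Bound for Per-Sample Models

### 3.1. The General Regret Bound

Our optimizer maintains distributions over guesses of the form "the loss at $u$ is at most $b$." It discards guesses that subgradients refute. We first analyze this process abstractly.

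Let $\Theta$ be a finite set of guesses with costs $b:\Theta\to[0,16]$. There are $N$ *slots*, indexed by $k$, and each has a set of live guesses. In round $t$, the learner chooses a family $\pi^t=(\pi^t_k)_{k\le N}$ of distributions on the live guesses. It pays $J(\pi^t)$, where $J$ is a known closed convex function that may take the value $+\infty$. An adversary then removes a set $R^t_k$ of guesses from each slot.

For positive weights $w$, define

$$D_w(p,q)=\sum_{\theta\in\Theta}w(\theta)\Big(p(\theta)\log\frac{p(\theta)}{q(\theta)}-p(\theta)+q(\theta)\Big).$$

Weighted entropy comes from multi-scale online learning [4], and the floor $\nu$ below is a form of fixed share [14]. We also increase the weight of a slot whenever it loses mass.

> **Algorithm 1: Weighted Elimination**
>
> **Input:** $T$, $\beta>0$, $\lambda>0$, $\Lambda$.
>
> Set $\nu=e^{1-\Lambda}$, $q^1_k\equiv\nu$ and $\lambda^1_k=\lambda$. For $t=1,\dots,T$:
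>
> 1. Set $w^t_k=b+\lambda^t_k$.
> 2. Choose $\pi^t$ to minimize $J(\pi)/\beta+\mathbb E_kD_{w^t_k}(\pi_k,q^t_k)$ over families supported on live guesses.
> 3. Observe $R^t_k$ and set $\mu^t_k=\pi^t_k(R^t_k)$.
> 4. Set $q^{t+1}_k=\pi^t_k\mathbf 1_{\Theta\setminus R^t_k}+\nu$ and $\lambda^{t+1}_k=\lambda^t_k\big(1+\mu^t_k/(2\Lambda)\big)$.

The total mass and total cost removed from slot $k$ are

$$\mu_k=\sum_t\mu^t_k,\qquad V_k=\sum_t\sum_{\theta\in R^t_k}\pi^t_k(\theta)b(\theta).$$

**Theorem 1.** *Suppose $\Lambda\ge2+\log\big(|\Theta|(T+1)(1+16/\lambda)\big)$. Let $\pi^*$ have finite $J(\pi^*)$ and be supported on guesses that stay live throughout. Let $b^*_k$ be the mean cost under $\pi^*_k$. Then*

$$\frac1\beta\sum_{t=1}^T\big(J(\pi^t)-J(\pi^*)\big)+\mathbb E_k\Big[V_k+\frac{\Lambda\lambda}2e^{\mu_k/(4\Lambda)}\Big]\le\Lambda\big(\mathbb E_kb^*_k+2\lambda\big).\tag{2}$$

The right side scales with the comparator's cost rather than the largest cost. The exponential term shows that very few slots can lose much mass. All proofs are in the **supplementary materials**.

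We apply the theorem to the grid

$$\Theta_\zeta=\big\{(u,b):\ u\in\Omega\cap(\zeta/\sqrt m)\mathbb Z^m,\ \ b\in[0,16]\cap\zeta\mathbb Z\big\},\qquad 0<\zeta\le1/2,$$

where $u$ is the *position* of a guess and $b$ is its cost. We have $\log|\Theta_\zeta|=O(m\log(m/\zeta))$. Writing a point as a convex combination of the corners of its grid cell gives the following property.

**Rounding property.** If $h:\Omega\to[0,15]$ is $3$-Lipschitz and $\|v\|\le3/2$, then some distribution on $\{(u,b)\in\Theta_\zeta:b\ge h(u)\}$ has mean position $v$ and mean cost at most $h(v)+4\zeta$.

A first consequence uses only ordinary passes.

**Corollary 1.** *For every $T\ge2$, a deterministic optimizer makes ordinary passes at $W_1,\dots,W_T\in\mathcal K$ with $\sum_t(F(W_t)-F^*)=O(m\log(mT))$.*

### 3.2. Guide Function with Per-Sample Preconditioners

To go below $\varepsilon^{-1}$ passes, we need to control the shape of each loss around the current solution. Define the restricted conjugate

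$$f_i^\circ(v)=\max_{u\in\Omega}\big(u\cdot v-f_i(u)\big).$$

It is convex and $2$-Lipschitz, and $f_i(u)+f_i^\circ(v)\ge u\cdot v$ for $u\in\Omega$. Also define the known function $S(y)=\max_{z\in\mathcal Z}\langle-y,z\rangle$.

A **frame** $(z,y,A)$ consists of $z\in\mathcal Z$, $y\in B^n$, and symmetric matrices $0\preceq A_i\preceq I$. Its **nodes** at radius $\rho\in[0,1/4]$ are $z_i+\rho A_i\xi$ and $y_i+\rho(I-A_i)\xi$, for $\xi\in\Xi$. Borrowing the term from [25], we define the guide function

$$G_\rho(z,y,A)=S(y)+\mathbb E_i\mathbb E_\xi\Big[f_i(z_i+\rho A_i\xi)+f_i^\circ\big(y_i+\rho(I-A_i)\xi\big)\Big].\tag{3}$$

It is jointly convex. It decomposes as $G_\rho=\gamma_0+\mathbb E_i\gamma_i$, where

$$\gamma_0=S(y)+\langle y,z\rangle,\qquad\gamma_i=\mathbb E_\xi\Big[f_i(z_i+\rho A_i\xi)+f_i^\circ\big(y_i+\rho(I-A_i)\xi\big)\Big]-z_i\cdot y_i.$$

**Lemma 2.** *Every frame satisfies $\gamma_0\ge0$, $\gamma_i\ge0$ and $F(z)-F^*\le G_0\le G_\rho$. For each $\rho\in(0,1/4]$, some frame satisfies $G_\rho\le m\rho^2/2$.*

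Perturbing a nonsmooth loss by $\rho$ can cost order $\rho$. Lemma 2 reduces the cost to order $\rho^2$, because $A_i$ divides each direction between the feature and its gradient. The proof takes $A_i$ to be an averaged Jacobian of the proximal map, which acts as a dampened inverse Hessian.

### 3.3. Lower Models

Fix a frame and a radius. Each sample has two **sides**, each given by a function $h$, a center $c$ and a matrix $P$:

$$\begin{aligned}h(u)&=f_i(u)+f_i^\circ(y_i)-u\cdot y_i,&c&=z_i,&P&=A_i;\\h(u)&=f_i^\circ(u)+f_i(z_i)-u\cdot z_i,&c&=y_i,&P&=I-A_i.\end{aligned}\tag{4}$$

Both functions are convex and $3$-Lipschitz on $\mathbb R^m$. Since $h(c)\le6$, we have $0\le h\le15$ on $\Omega$.

From now on, let $\zeta=\varepsilon/(200m)$. A **lower model** is a known convex function $\hat h\le h$ on $\Omega$. To **probe** $u\in\Omega$ is to find an affine function $\ell\le h$ with $\ell(u)\ge h(u)-\zeta$, and to replace $\hat h$ by $\max(\hat h,\ell)$.

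A probe takes $C\log(1/\varepsilon)$ queries. Indeed, for $v\in\Omega$, Lemma 1 finds a $\zeta$-maximizer $u'$ in the definition of $f_i^\circ(v)$. This gives the minorant $v'\mapsto u'\cdot v'-f_i(u')$ of $f_i^\circ$. Minorants of $f_i$ come directly from subgradients.

Put $C_0=4m^{3/2}$.

**Lemma 3.** *Let $\varepsilon/(64m)\le\rho^2\le1/16$, $\eta\in[\varepsilon,C_0]$ and $\kappa=2+16m\eta/\sqrt\varepsilon$. One can build nonnegative lower models for both sides of every sample $i$ such that*

$$h\Big(c+\frac{u-c}\kappa\Big)\le C\big(\hat h(u)+\gamma_i+\rho^2\big)\qquad\text{for all }u\in\Omega.\tag{5}$$

*This takes $C(25C_0/\eta)^{(m-2)/2}\log^5(1/\varepsilon)$ passes if $\eta<C_0$, and $C\log(1/\varepsilon)$ passes if $\eta=C_0$.*

Uniform approximation of a convex function to accuracy $\eta$ takes order $\eta^{-m/2}$ affine pieces [3, 11]. Inequality (5) saves two dimensions. It tolerates a constant factor in the value, so only dyadic level sets matter. It also tolerates shrinking toward $c$, so only dyadic hyperplane sections of those sets matter.

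## 4. Detailed Implementation

The optimizer maintains a frame with $G_\rho\le64m\rho^2$ and halves $\rho$ in each phase. Let $(z,y,A)$ be the current frame, and let $\Gamma=G_0(z,y,A)$.

**Recentering the Guide Function.** Create a slot $k$ for each triple consisting of a sample, a side and a direction $\xi$. Slot $k$ inherits $h_k$, $c_k$ and $\gamma_k$ from the current frame, and keeps its own copy of the lower model. Define the known convex function

$$\Psi(z',y')=\big[S(y)+\langle y,z'\rangle\big]+\big[S(y')+\langle y',z\rangle\big]\ge0.$$

If $(z',y',A')$ is any frame, with nodes $(v_k)$ at radius $\rho'$, then expanding (4) gives

$$G_{\rho'}(z',y',A')+\Gamma=\Psi(z',y')+2\,\mathbb E_kh_k(v_k).\tag{6}$$

For a good frame, the right side is a sum of nonnegative terms of total size $C\rho^2$. This is the setting in which Theorem 1 is strongest.

**Parameters.** Let $\Lambda=C_1\log(1/\varepsilon)$, where $C_1$ is a sufficiently large polynomial in $m$. With $\kappa$ from Lemma 3, set

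$$T=\lceil\kappa\Lambda^3\rceil,\qquad\beta=\kappa\Lambda,\qquad\lambda=\rho^2,\qquad\alpha=3/\Lambda\le1,\qquad\rho'=(1+\alpha)\rho/2.$$

**Objective on Guesses.** Take $\Theta=\Theta_\zeta$. If the mean positions of $(\pi_k)$ are the nodes at radius $\rho'$ of a frame $(z',y',A')$, set

$$J(\pi)=\Psi(z',y')+2\,\mathbb E_k\mathbb E_{\pi_k}b.$$

Otherwise set $J(\pi)=+\infty$. The nodes determine the frame linearly, so $J$ is closed, convex and nonnegative.

> **Algorithm 2: One Phase**
>
> **Input:** a frame $(z,y,A)$ with $G_\rho\le64m\rho^2$.
>
> 1. Build the lower models of Lemma 3. A guess $(u,b)$ is live in slot $k$ while $\hat h_k(u)\le b$.
> 2. Run Algorithm 1. In round $t$, let $\bar u^t_k$ be the mean position of $\pi^t_k$. Probe $h_k$ at $(\bar u^t_k+\sigma c_k)/(1+\sigma)$ for every $\sigma=\kappa2^{-j}$ with $0\le j\le\lceil\log_2T\rceil$. Remove the guesses that are no longer live.
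> 3. Let $(\bar z,\bar y,\bar A)$ be the average of the frames of $\pi^1,\dots,\pi^T$.
>
> **Output:** $\Big(\dfrac{\bar z+\alpha z}{1+\alpha},\ \dfrac{\bar y+\alpha y}{1+\alpha},\ \bar A\Big)$.

**Lemma 4.** *If $\varepsilon/(64m)\le\rho^2\le1/16$, the output frame satisfies $G_{\rho/2}\le64m(\rho/2)^2$. Step 2 takes $C\kappa\log^5(1/\varepsilon)$ passes.*

**Balancing the Two Costs.** A phase costs about $\eta^{-(m-2)/2}+\eta/\sqrt\varepsilon$ passes. The two terms agree at $\eta=\varepsilon^{1/m}$.

**Theorem 2.** *For every instance of (1), a deterministic optimizer finds $W\in\mathcal K$ with $F(W)-F^*\le\varepsilon$ in at most*

$$\min\big\{C^m\varepsilon^{-(1/2-1/m)},\ C\varepsilon^{-1/2}\big\}\,\log^6(1/\varepsilon)$$

*passes. Here $C$ is polynomial in $m$ and does not depend on $n$, $d$, the inputs or $\mathcal K$.*

## 5. Optimality

The exponent in Theorem 2 cannot be improved for any $m\ge3$.

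**Theorem 3.** *There is an absolute constant $c_*>0$ with the following property. Let $m\ge3$ and*

$$1\le T<\frac{c_*}m\,\varepsilon^{-(1/2-1/m)}.$$

*For every randomized optimizer making $T$ passes, there are an instance of (1) with $n=d\le\varepsilon^{-3/2}$ and a subgradient oracle for which the error exceeds $\varepsilon$ with probability at least $0.9$.*

A convex loss can store many bits on a paraboloid of dimension $m-2$, while one query reveals at most two new bits on average. We use these losses to hide a chain of pointers, as in round lower bounds for communication [22]. Each pointer is spread over many samples by a secret-sharing code [7]. The groups of samples are lines in a finite plane, so any two groups barely overlap. This prevents a convex combination of wrong chains from imitating the right one.

## 6. Conclusion

For every fixed $m\ge2$, training a layer with convex Lipschitz losses takes $\varepsilon^{-(1/2-1/m)}$ passes in the worst case, up to logarithmic factors. Since the hard instances have polynomial size, a bound polylogarithmic in $n/\varepsilon$ is possible exactly when $m\le2$.

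These results measure information rather than running time. Between passes, the optimizer solves convex programs with $n(m/\varepsilon)^{O(m)}$ variables. Theorem 2 queries freely chosen output features, whereas Corollary 1 uses ordinary passes. Theorem 3 uses a specially constructed feasible set. The optimal rates for ordinary passes, and for particular sets such as norm balls, are not determined here.

## References

[1] Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. *NeurIPS*, 2015.

[2] H. Bauschke, R. Goebel, Y. Lucet, and X. Wang. The proximal average: basic theory. *SIAM J. Optim.*, 2008.

[3] E. Bronshtein and L. Ivanov. The approximation of convex sets by polyhedra. *Siberian Math. J.*, 1975.

[4] S. Bubeck, N. Devanur, Z. Huang, and R. Niazadeh. Online auctions and multi-scale online learning. *EC*, 2017.

[5] S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li, and A. Sidford. Complexity of highly parallel non-smooth convex optimization. *NeurIPS*, 2019.

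[6] A. Chambolle and T. Pock. A first-order primal-dual algorithm for convex problems with applications to imaging. *J. Math. Imaging Vis.*, 2011.

[7] H. Chen, R. Cramer, S. Goldwasser, R. de Haan, and V. Vaikuntanathan. Secure computation from random error correcting codes. *EUROCRYPT*, 2007.

[8] S. Dong, H. Jiang, Y. T. Lee, S. Padmanabhan, and G. Ye. Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity. *NeurIPS*, 2022.

[9] J. Duchi, P. Bartlett, and M. Wainwright. Randomized smoothing for stochastic optimization. *SIAM J. Optim.*, 2012.

[10] J. Duchi, E. Hazan, and Y. Singer. Adaptive subgradient methods for online learning and stochastic optimization. *JMLR*, 2011.

[11] R. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory*, 1974.

[12] B. Grünbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific J. Math.*, 1960.

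[13] V. Gupta, T. Koren, and Y. Singer. Shampoo: Preconditioned stochastic tensor optimization. *ICML*, 2018.

[14] M. Herbster and M. Warmuth. Tracking the best expert. *Machine Learning*, 1998.

[15] D. Hochbaum and J. G. Shanthikumar. Convex separable optimization is not much harder than linear optimization. *J. ACM*, 1990.

[16] R. Jiang, Z. Mhammedi, M. Mohri, and A. Mokhtari. Adaptive matrix online learning through smoothing with guarantees for nonsmooth nonconvex optimization. arXiv:2602.08232, 2026.

[17] Y. T. Lee, Z. Song, and Q. Zhang. Solving empirical risk minimization in the current matrix multiplication time. *COLT*, 2019.

[18] J. Martens and R. Grosse. Optimizing neural networks with Kronecker-factored approximate curvature. *ICML*, 2015.

[19] J.-J. Moreau. Proximité et dualité dans un espace hilbertien. *Bull. Soc. Math. France*, 1965.

[20] A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

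[21] Y. Nesterov. Smooth minimization of non-smooth functions. *Math. Program.*, 2005.

[22] N. Nisan and A. Wigderson. Rounds in communication complexity revisited. *SIAM J. Comput.*, 1993.

[23] B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.

[24] S. Xie, T. Wang, S. Reddi, S. Kumar, and Z. Li. Structured preconditioners in adaptive optimization: A unified analysis. arXiv:2503.10537, 2025.

[25] H. Yong, Y. Sun, and L. Zhang. A general regret bound of preconditioned gradient method for DNN training. *CVPR*, 2023.

# Supplementary Materials

## A. Proofs of Lemma 1, Theorem 1 and Corollary 1

**Proof of Lemma 1.** Work in the affine hull of $U$. Let $u_t$ be the centroid of the remaining set, and keep the part where $g_t\cdot(u-u_t)<0$. If this linear function vanishes on $U$, we are done. Otherwise, Grünbaum's inequality [12] says that at most a fraction $1-1/e$ of the volume remains.

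Put $\tau=\zeta/12$. After $O(m\log(1/\zeta))$ steps, the remaining volume is less than $\tau^m\operatorname{vol}U$. Hence, for each $u\in U$, some point of $(1-\tau)u+\tau U$ was discarded at some step $t$. That point is within $4\tau$ of $u$, so $g_t\cdot(u_t-u)\le12\tau$. ∎

**Proof of Theorem 1.** Let $\Phi_t=\mathbb E_kD_{w^t_k}(\pi^*_k,q^t_k)\ge0$.

The support of $\pi^t_k$ contains that of $\pi^*_k$. Otherwise the objective in step 2 would have derivative $-\infty$ in the direction of $\pi^*$. Optimality in this direction, convexity of $J$ and the three-point identity for $D_w$ give

$$\frac{J(\pi^t)-J(\pi^*)}\beta\le\mathbb E_k\sum_\theta w^t_k(\pi^*_k-\pi^t_k)\log\frac{\pi^t_k}{q^t_k}\le\Phi_t-\mathbb E_kD_{w^t_k}(\pi^*_k,\pi^t_k).$$

Since $\pi^*_k$ vanishes on $R^t_k$, the update of $q$ satisfies

$$D_{w^t_k}(\pi^*_k,q^{t+1}_k)\le D_{w^t_k}(\pi^*_k,\pi^t_k)-\sum_{R^t_k}\pi^t_kb-\lambda^t_k\mu^t_k+\nu|\Theta|(16+\lambda^t_k).$$

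The unweighted divergence $D_1(\pi^*_k,q^{t+1}_k)$ is at most $\log(1/\nu)+\nu|\Theta|\le\Lambda$. Changing $w^t_k$ to $w^{t+1}_k$ therefore adds at most

$$\Lambda(\lambda^{t+1}_k-\lambda^t_k)=\lambda^t_k\mu^t_k/2.$$

Also, $\Phi_1\le\Lambda(\mathbb E_kb^*_k+\lambda)+\nu|\Theta|(16+\lambda)$. Summing over $t$, we obtain

$$\begin{aligned}&\frac1\beta\sum_t\big(J(\pi^t)-J(\pi^*)\big)+\mathbb E_k\big[V_k+\Lambda(\lambda^{T+1}_k-\lambda)\big]\\&\qquad\le\Lambda(\mathbb E_kb^*_k+\lambda)+\nu|\Theta|(T+1)\,\mathbb E_k(16+\lambda^{T+1}_k).\end{aligned}$$

By assumption, $\nu|\Theta|(T+1)\le\lambda/(16+\lambda)$. Since $\lambda^{T+1}_k\ge\lambda$, the last term is at most $\mathbb E_k\lambda^{T+1}_k$. Move it to the left side. Then (2) follows from $\Lambda-1\ge\Lambda/2$ and $\lambda^{T+1}_k\ge\lambda e^{\mu_k/(4\Lambda)}$. ∎

**Proof of Corollary 1.** Make the first pass at any $z^0\in\mathcal Z$, at regret at most $2$. Put $h_i=f_i-f_i(z^0_i)+3$, which takes values in $[0,6]$ on $\Omega$.

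Use one slot per sample, the grid $\Theta_{1/T}$, $\lambda=1$ and $\beta=48$. Let $J(\pi)=\mathbb E_i\mathbb E_{\pi_i}b$ if the mean positions form a point of $\mathcal Z$, and $J(\pi)=+\infty$ otherwise. In round $t$, query that point $z^t$, and remove the guesses strictly below the resulting tangent plane of $h_i$.

Averaging the tangent plane under $\pi^t_i$ gives $h_i(z^t_i)\le\mathbb E_{\pi^t_i}b+6\mu^t_i$. Rounding a minimizer $z^*$ gives a comparator that stays live and has $J(\pi^*)\le\mathbb E_ih_i(z^*_i)+4/T$. Since $\frac\Lambda2e^{\mu_i/(4\Lambda)}\ge\mu_i/8$, inequality (2) bounds the regret by $O(\Lambda)$. We may take $\Lambda=O(m\log(mT))$. ∎

## B. Proof of Lemma 2

The definition of $S$ gives $\gamma_0\ge0$. Jensen's inequality gives $G_0\le G_\rho$ and

$$\gamma_i\ge f_i(z_i)+f_i^\circ(y_i)-z_i\cdot y_i\ge0.$$

For any $z'\in\mathcal Z$, we have $F(z')\ge\langle y,z'\rangle-\mathbb E_if_i^\circ(y_i)\ge-S(y)-\mathbb E_if_i^\circ(y_i)$. Thus $F(z)-F^*\le G_0$.

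For existence, we average proximal maps, in the spirit of the proximal average [2, 19]. Let

$$p_i(s)=\arg\min_u\big(f_i(u)+\tfrac12\|u-s\|^2\big).$$

This map is the $1$-Lipschitz gradient of a convex function, and $s-p_i(s)\in\partial f_i(p_i(s))\subset B$ [19].

Let $\omega\in\mathbb R^m$ have independent coordinates with density $e^{-|t|}/2$, and put $s_i=z_i+y_i+\rho\omega$. With $\Pi_{\mathcal Z}$ the Euclidean projection, the map

$$(z,y)\mapsto\Big(\Pi_{\mathcal Z}(z-y),\ \big(\mathbb E[s_i-p_i(s_i)]\big)_i\Big)$$

is continuous from $\mathcal Z\times B^n$ to itself. Take a fixed point, which exists by Brouwer's theorem. The first fixed-point equation says that $z$ minimizes $\langle y,\cdot\rangle$ on $\mathcal Z$, so $\gamma_0=0$.

Fix $i$, and write $X=p_i(s_i)$ and $Y=s_i-X$. The second fixed-point equation gives

$$\mathbb EY=y_i,\qquad\mathbb EX=z_i,\qquad(X-z_i)+(Y-y_i)=\rho\omega.$$

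Set $A_i=\mathbb E\nabla p_i(s_i)$. It is symmetric, and $0\preceq A_i\preceq I$. Integration by parts against the density of $\omega_j$ gives

$$\mathbb E[X\operatorname{sign}\omega_j]=\rho A_ie_j,\qquad\mathbb E[Y\operatorname{sign}\omega_j]=\rho(I-A_i)e_j.$$

Hence the nodes for $\xi=\pm e_j$ are the conditional means of $X$ and $Y$ given $\pm\omega_j>0$.

Since $Y\in\partial f_i(X)$, we have $f_i(X)+f_i^\circ(Y)\le X\cdot Y$. Jensen's inequality and $a\cdot b\le\|a+b\|^2/4$ now yield

$$\gamma_i\le\mathbb E\big[(X-z_i)\cdot(Y-y_i)\big]\le\frac{\rho^2}4\mathbb E\|\omega\|^2=\frac{m\rho^2}2.\qquad∎$$

## C. Proof of Lemma 3

Fix a side $(h,c,P)$, let $(h',c',I-P)$ be the other side of the same sample, and write $\gamma=\gamma_i$. Note that $\zeta<\rho^2/3$. By evaluating $f_i$ and $f_i^\circ$ at the nodes, we compute a number $s\in[\gamma+\rho^2,\gamma+2\rho^2]$ in $C\log(1/\varepsilon)$ passes.

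**Step 1: Bounds supplied by the frame.** Jensen's inequality gives $\mathbb E_\xi h(c+\rho P\xi)\le\gamma$. All terms are nonnegative, so

$$h(c)\le\gamma,\qquad h(c+\rho P\xi)\le2m\gamma.\tag{7}$$

The same holds for $h'$. For $u,g\in\Omega$, the conjugate inequality and (4) give

$$h(u)+h'(g)\ge(u-c)\cdot(g-c')+h(c).$$

Taking $g=c'+\rho(I-P)\xi$ shows that

$$\hat h(u)=\max\big\{0,\ \rho\|(I-P)(u-c)\|_\infty-2ms\big\}$$

is a lower model. We start from it.

Consider the levels $a=s,2s,4s,\dots$, ending at the first one that is at least $15$. For each level, define

$$Q=\big(I+(\rho/a)^2(I-P)^2\big)^{1/2}.$$

Every $u\in\Omega$ with $\hat h(u)\le a$ satisfies

$$\|Q(u-c)\|\le3+\sqrt m(2m+1)\le C_0.\tag{8}$$

We will improve the model until every such $u$ admits a decomposition

$$c+\tau(u-c)=u'+e,\qquad\tau\in[\tfrac12,1],\quad h(u')\le2a,\quad\|Qe\|\le\eta.\tag{9}$$

If $\eta=C_0$, then (8) gives this with $\tau=1$ and $u'=c$, and no further probes are needed. Assume $\eta<C_0$ in Steps 2 and 3.

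**Step 2: A search routine.** Given a compact convex $U\subset\Omega$, run Lemma 1 using the slopes of the probed minorants $\ell_t$. Let $\ell_{\min}=\min_t\ell_t(u_t)$.

If $\ell_{\min}\le3a/2$, we have found a point of $U$ with $h\le2a$. Otherwise Lemma 1 gives $\hat h\ge\ell_{\min}-\zeta>a$ throughout $U$. An empty $U$ counts as the second outcome. The routine takes $C\log^2(1/\varepsilon)$ queries.

**Step 3: Approximating sections.** This step uses the sphere-projection construction of [3, 11]. All geometry in it refers to the coordinates $v=Q(u-c)$.

For each $r=2^l\eta/\sqrt m\le C_0$ with integer $l\ge0$, each coordinate $j$ and each sign, consider

$$U=\{u\in\Omega:\ v_j=\pm r,\ \|v\|\le C_0\}.$$

Search $U$, and skip it if $\hat h>a$ there. Otherwise, take the sphere of radius $2C_0$ about $\pm re_j$ within the hyperplane $v_j=\pm r$. This sphere has dimension $m-2$, so it has a $\sqrt{\eta C_0}$-net with at most $2m(25C_0/\eta)^{(m-2)/2}$ points.

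For each net point $w$, search the intersections of $U$ with balls centered at $w$. Bisect the radius in $[0,3C_0]$ to precision $\eta/2$. Let $U'\subset U$ be the convex hull of all points found. Then $h\le2a$ on $U'$. Moreover, every $v\in U$ with $\hat h\le a$ satisfies

$$\operatorname{dist}(w,U')\le\|w-v\|+\eta/2\qquad\text{for all net points }w.\tag{10}$$

Suppose such a $v$ has distance $\Delta>0$ from $U'$. Let $g$ be the unit vector pointing from its projection on $U'$ toward $v$. The ray from $v$ in direction $g$ meets the sphere at $v+tg$ with $t\ge C_0$. Choose a net point $w=v+tg+o$ with $\|o\|^2\le\eta C_0$. Then

$$\operatorname{dist}(w,U')\ge\Delta+t+g\cdot o,\qquad\|w-v\|\le t+g\cdot o+\frac{\|o\|^2}{2t}\le t+g\cdot o+\frac\eta2.$$

By (10), $\Delta\le\eta$.

Now let $u\in\Omega$ satisfy $\hat h(u)\le a$ for the final model. If $\|Q(u-c)\|_\infty\le\eta/\sqrt m$, take $\tau=1$ and $u'=c$. Otherwise, by (8), some $\tau\in[1/2,1]$ puts $c+\tau(u-c)$ in one of the sections $U$. The model is at most $a$ at that point, by convexity and (7). So the point is within $\eta$ of $U'$, which proves (9).

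There are $C\log^2(1/\varepsilon)$ pairs of a level and a section. Each net point needs $C\log(1/\varepsilon)$ searches. This gives the stated pass count.

**Step 4: Absorbing the error.** Put $t=\sqrt m\,\eta/\rho$ and $w=e/t$, with $e$ from (9). Then $\|Qw\|\le\rho/\sqrt m$, so $\|w\|_1\le\rho$ and $\|(I-P)w\|\le a$.

The point $c+Pw$ lies in the convex hull of the nodes in (7). Since $h$ is $3$-Lipschitz,

$$h(c+w)\le2m\gamma+3a\le(2m+3)a.$$

By convexity, the same bound holds at

$$\frac{u'+t(c+w)}{1+t}=c+\frac\tau{1+t}(u-c).$$

Because $\kappa\ge2(1+t)$, the point $c+(u-c)/\kappa$ lies between this point and $c$, so the bound holds there too. Choose the least level $a\ge\hat h(u)$. It satisfies $a\le2\hat h(u)+s$, and (5) follows. ∎

## D. Proofs of Lemma 4 and Theorem 2

**Proof of Lemma 4.** In Steps 1–3, the constants $C$ do not depend on $C_1$. The condition on $\Lambda$ in Theorem 1 holds for large $C_1$, because its right side is $O(m\log(m/\varepsilon)+\log\Lambda)$.

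**Step 1: Applying the regret bound.** Take the frame of Lemma 2 at radius $\rho'\le\rho$, and round its nodes. The resulting $\pi^*$ stays live. By (6),

$$J(\pi^*)\le\Gamma+m\rho^2/2+8\zeta\le C\rho^2.\tag{11}$$

Also $\mathbb E_kb^*_k\le J(\pi^*)$ and $J\ge0$. With our parameters, (2) gives both

$$\mathbb E_tJ(\pi^t)\le J(\pi^*)+\frac{C\rho^2}\Lambda\qquad\text{and}\qquad\mathbb E_k\Big[V_k+\frac{\Lambda\rho^2}2e^{\mu_k/(4\Lambda)}\Big]\le C\Lambda^2\rho^2.\tag{12}$$

Call a slot *good* if $\mu_k\le\Lambda^2$. By Markov's inequality, the fraction of other slots is at most $C\Lambda e^{-\Lambda/4}$. This is at most $\rho^2/\Lambda$ for large $C_1$.

**Step 2: The true loss in a good slot.** Fix a good slot, omit its index, and put $s=\gamma+\rho^2$. In round $t$, choose a probed value $\sigma_t$ with

$$\kappa\mu^t\le\sigma_t\le\kappa(2\mu^t+1/T),$$

and let $a_t=(\bar u^t+\sigma_tc)/(1+\sigma_t)$. Writing $u^\kappa=c+(u-c)/\kappa$, we have

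$$(1+\sigma_t)a_t=\sum_{(u,b)\notin R^t}\pi^t(u,b)\,u+\kappa\sum_{(u,b)\in R^t}\pi^t(u,b)\,u^\kappa+\big(\sigma_t-(\kappa-1)\mu^t\big)c.$$

The coefficients are nonnegative and sum to $1+\sigma_t$.

Apply convexity of the model $\hat h$ as it stands after round $t$. Surviving guesses satisfy $\hat h(u)\le b$. Removed guesses were initially live, so (5) gives $\hat h(u^\kappa)\le h(u^\kappa)\le C(b+s)$. Finally, $\hat h(c)\le s$, and $\hat h(a_t)\ge h(a_t)-\zeta$ because $a_t$ was probed. Therefore

$$(1+\sigma_t)\big(h(a_t)-\zeta\big)\le\mathbb E_{\pi^t}b+C\kappa\sum_{R^t}\pi^tb+C\sigma_ts.\tag{13}$$

Since the slot is good, $\bar\sigma=\mathbb E_t\sigma_t\le\kappa(2\Lambda^2+1)/T\le\alpha$. The corresponding node of the output frame, at radius $\rho/2$, is

$$v=\frac{\mathbb E_t\bar u^t+\alpha c}{1+\alpha}=\frac{\mathbb E_t[(1+\sigma_t)a_t]+(\alpha-\bar\sigma)c}{1+\alpha}.$$

This is again a convex combination. Using (13) and $h\ge0$, we obtain

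$$h(v)\le\mathbb E_t\mathbb E_{\pi^t}b+\frac{CV}{\Lambda^3}+\frac{Cs}\Lambda+2\zeta.\tag{14}$$

**Step 3: Summing over slots.** In the remaining slots, use $h\le15$. Convexity and nonnegativity of $\Psi$ bound its value at the output by its average over the $T$ frames plus

$$\alpha\Psi(z,y)=2\alpha\gamma_0\le C\rho^2/\Lambda.$$

Combining (6), (12), (14) and $\mathbb E_k\gamma_k\le64m\rho^2$ gives

$$G_{\rho/2}(\text{output})+\Gamma\le J(\pi^*)+4\zeta+C\rho^2/\Lambda.$$

Substitute (11) and cancel $\Gamma$. Since $\zeta<\rho^2/3$, for large $C_1$ we conclude that

$$G_{\rho/2}(\text{output})\le m\rho^2/2+4\rho^2+C\rho^2/\Lambda\le16m\rho^2.$$

Each sample has $4m$ slots. Each slot makes $O(\log T)$ probes per round, and each probe takes $C\log(1/\varepsilon)$ queries. Different samples are queried simultaneously, so the $T$ rounds take $C\kappa\log^5(1/\varepsilon)$ passes. ∎

**Proof of Theorem 2.** Start with $\rho=1/4$, any $z\in\mathcal Z$, $y=0$ and $A_i=I$. Then $S(0)=0$ and $f_i^\circ(0)=-\min_\Omega f_i$, so $G_\rho\le4\le64m\rho^2$.

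Run Algorithm 2 and halve $\rho$ while $64m\rho^2>\varepsilon$. There are $O(\log(m/\varepsilon))$ phases. By Lemmas 2 and 4, the last frame has $F(z)-F^*\le\varepsilon$. Return any $W\in\mathcal K$ with $Wx_i=z_i$ for all $i$.

For $\eta=\varepsilon^{1/m}$, both $\kappa$ and $\eta^{-(m-2)/2}$ are at most $C\varepsilon^{-(1/2-1/m)}$. Lemmas 3 and 4 then give the first bound. For $\eta=C_0$, we have $\kappa\le C\varepsilon^{-1/2}$, which gives the second. ∎

## E. Proof of Theorem 3

We construct a random instance on which every deterministic optimizer succeeds with probability less than $0.1$. Averaging over the random seed then proves the theorem. Set

$$r=m-2,\qquad H=100T,\qquad L=10^4T,\qquad q=\lceil L^{1/r}\rceil,\qquad R=2q\sqrt r.$$

Choose a prime $p\in[40HR^2,80HR^2]$. In particular, $p\ge L$.

**Step 1: Storing bits in a loss.** Choose distinct $g_0,\dots,g_{L-1}\in\{0,\dots,q-1\}^r$. Define $2L$ distinct integer points $v(j,b)=2g_j+be_1$, for $b\in\{0,1\}$. Their norms and mutual distances are at most $R$. For such a point $v$, define two vectors in $B$:

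$$\phi(v)=\frac12\Big(1,\ \frac vR,\ \frac{\|v\|^2}{R^2}\Big),\qquad\psi(v)=\frac{(1-\|v\|^2,\ 2Rv,\ -R^2)}{3R^2}.$$

They satisfy

$$\psi(v)\cdot\phi(v')=\frac{1-\|v-v'\|^2}{6R^2}.\tag{15}$$

Given bits $b_0,\dots,b_{L-1}$, call the points $v(j,1-b_j)$ *forbidden*, and define

$$f(u)=\max\Big\{0,\ \max_{v\text{ forbidden}}\psi(v)\cdot u\Big\}.\tag{16}$$

This loss is convex, nonnegative and $1$-Lipschitz. It vanishes at $0$ and, by (15), at each $\phi(v(j,b_j))$.

To answer a query $u$, the oracle scans all $2L$ points in decreasing order of $\psi(v)\cdot u$, with fixed tie-breaking. It stops at the first forbidden $v$. It returns the value (16), with subgradient $\psi(v)$ if the value is positive and $0$ otherwise.

**Step 2: Lines and codes.** There are $H$ stages, each with one sample for every point of $\mathbb F_p^2$. Thus $n=Hp^2$. We take $d=n$ and $x_i=e_i$, so that $W$ can be identified with $z$.

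Let $\mathcal A$ be the set of $M=Lp$ lines whose slopes lie in $\{0,\dots,L-1\}$. Each point lies on one line of each slope. Two distinct lines share at most one point.

We need disjoint sets $\mathcal C_a\subset\mathbb F_2^p$, for $a\in\mathcal A$, with two properties:

1. Distinct words in their union differ in more than $p/20$ positions.
2. Any $\lfloor p/20\rfloor$ coordinates of a uniform word in $\mathcal C_a$ are independent uniform bits.

To obtain them, take a uniform binary matrix with $p$ columns and $\lfloor p/2\rfloor+\lceil\log_2M\rceil$ rows. Let $\mathcal C$ be the span of the first $\lfloor p/2\rfloor$ rows. At most $2^{0.29p}$ words have weight at most $p/20$. Consider the event that one of these words is a nontrivial combination of the rows, or is nonzero and orthogonal to $\mathcal C$. Its probability is at most

$$2M\cdot2^{-0.21p}+2\cdot2^{-0.21p}<1.$$

Fix a matrix outside this event, and choose $M$ distinct cosets of $\mathcal C$ in its row space. The first excluded case gives property 1. The second makes the projection of $\mathcal C$ onto any $\lfloor p/20\rfloor$ coordinates surjective, which gives property 2.

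**Step 3: The instance.** Draw independent uniform permutations $\chi_1,\dots,\chi_H$ of $\mathcal A$. For each stage $s$ and line $a$, independently draw a uniform word from $\mathcal C_{\chi_s(a)}$, and write it along that line. Each sample receives one bit for each slope. These bits define its loss through (16).

Fix a starting line $a_1$. An *itinerary* $I$ consists of lines $a_2,\dots,a_{H+1}$ and words $w_s\in\mathcal C_{a_{s+1}}$ for $s\le H$. Define $z^I$ as follows. At a sample $i$ of stage $s$ that lies on $a_s$, put

$$z^I_i=\phi\big(v(j,w_s(i))\big),\qquad j=\text{slope of }a_s.$$

At all other samples put $z^I_i=0$. The feasible set is the convex hull of all $z^I$. It does not depend on the random choices.

The true itinerary $I^*$ has $a^*_1=a_1$ and $a^*_{s+1}=\chi_s(a^*_s)$, and uses the words actually written on these lines. It satisfies $F(z^{I^*})=0=F^*$.

**Step 4: A good solution reveals the true itinerary.** For a sample $i$ on a true line $a^*_s$, let $v_i$ be its forbidden point for the slope of that line. Summing over these samples gives a linear minorant of $F$:

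$$\ell(z)=\frac1n\sum_{i\text{ on a true line}}\psi(v_i)\cdot z_i.$$

We have $\ell(z^{I^*})=0$. For $I\ne I^*$, use (15) to evaluate each stage's contribution to $6R^2n\,\ell(z^I)$.

If $I$ uses the true line, the contribution is the Hamming distance between its word and the true word. If it uses another line, at most one sample contributes, and the contribution is at least $-R^2$. At the first stage where the words differ, the lines agree, and the contribution exceeds $p/20$. Hence

$$\ell(z^I)\ge\frac{p/20-HR^2}{6R^2n}\ge\frac1{240R^2Hp}=:2\varepsilon_0.$$

Express the optimizer's output as a convex combination of the $z^I$, using the coefficient vector of least norm. If its error is less than $\varepsilon_0$, then $I^*$ has weight greater than $1/2$. So the itinerary of largest weight identifies $a^*_{H+1}$.

**Step 5: Simulating the oracle.** During a scan, reveal a stored bit when the scan needs it, and call the bit *fresh* if it was unknown. Once $\lfloor p/20\rfloor$ fresh bits of a line have been read, *open* the line by revealing its entire word. This also reveals its pointer $\chi_s(a)$. The revealed data determine all oracle answers.

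By property 2, every fresh bit is conditionally uniform and gives no information about the permutations. Given the revealed data, the permutations are therefore independent and uniform subject to the opened pointers.

Each fresh bit ends its scan with probability $1/2$, and a stage has $Tp^2$ scans. By Hoeffding's inequality, the probability that some stage needs more than $4Tp^2$ fresh bits is at most $He^{-Tp^2/2}<0.01$. Stop the simulation if this is about to happen. Then the number of opened lines in each stage is always at most

$$\frac{4Tp^2}{\lfloor p/20\rfloor}\le100Tp=\frac M{100}.$$

**Step 6: Progress along the chain.** Draw an edge $(s,a)\to(s+1,\chi_s(a))$ when line $a$ of stage $s$ is opened. These edges form disjoint directed paths. Call the endpoint of the path starting at $(1,a_1)$ the *head*.

The queries of a pass are fixed before any is answered, so we may process stages in the order $H,H-1,\dots,1$. The head then moves at most once per pass.

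Suppose the head is in stage $s$ when its line is opened. Its pointer is uniform among at least $0.99M$ vertices of stage $s+1$ that have no incoming edge. Let $Y$ be the total number of edges on the paths currently starting in stage $s+1$. The conditional expected advance of the head is at most $1+Y/(0.99M)$.

No edge is counted in $Y$ at two different moves. Indeed, the starting stage of the path containing an edge can only decrease, whereas the stage of the head increases. There are at most $HM/100$ edges in total. The expected total advance is thus at most

$$T+H/99<0.03H.$$

By Markov's inequality, the head reaches stage $H+1$ with probability less than $0.03$.

If the head does not get there, its pointer is still uniform among at least $0.99M$ values, independently of all later permutations. Those permutations are bijections, so any guess for $a^*_{H+1}$ is correct with conditional probability at most $1/(0.99M)$. Altogether, the probability of error less than $\varepsilon_0$ is at most

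$$0.01+0.03+1/(0.99M)<0.1.$$

**Step 7: The exponent.** Since $R^2\le16rL^{2/r}$, there is an absolute constant $c_1\in(0,1)$ such that

$$\varepsilon_0\ge\frac1{38400(HR^2)^2}\ge\frac{c_1}{m^2}\,T^{-2m/(m-2)}.$$

Take $c_*=\min\{\sqrt{c_1},0.06\}$. Because $2m/(m-2)\ge2$, the assumed bound on $T$ implies $\varepsilon<\varepsilon_0$. Finally, $p^2\le80HR^2p=1/(6\varepsilon_0)$, so

$$n=Hp^2\le\frac{100T}{6\varepsilon}\le\varepsilon^{-3/2}.\qquad∎$$
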